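\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\R}{\mathbb R}
\newcommand{\clf}{{\cal F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\sloppy
\begin{center}
{\Large\bf A Sharp Threshold for Stochastic Differential Equations\\[2pt]
with Non-Lipschitz Trend Driven by\\[4pt]
Multiplicative Stochastic Volatility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vsp
\NI{\bf Abstract:} We determine when a nondegenerate stochastic differential equation with an $\alpha$-H\"older trend and an arbitrary adapted volatility with $\gamma$-H\"older paths is well posed. If $\alpha+2\gamma\geq1$, there is a unique strong solution in every dimension. The same holds for every $\alpha>0$ if the volatility is a semimartingale. If $\alpha+2\gamma<1$, a volatility arbitrarily close to a constant can destroy uniqueness in law in dimension one, and the existence of a strong solution in higher dimensions, although the trend is nonrandom. Kernel estimation of a H\"older trend is also discussed.
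\vsp
\NI{\bf Keywords and phrases:} Trend coefficient; Multiplicative stochastic volatility; Strong solution; Regularization by noise; Kernel method.

\section{Introduction}
Prakasa Rao (2024), extending work of Kutoyants (1994), estimated a Lipschitz trend $S$ in the model
\begin{equation}\label{model}
dX_t=S(X_t)\,dt+\epsilon\,\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\quad X_0=x_0,\quad 0\leq t\leq T.
\end{equation}
Here $Y$ is an unspecified adapted process, which may be a functional of the Wiener process $W$. Inference over a larger class of trends presupposes that the model determines the law of $X$. Two results on this point are available.
\vsp
\NI{\bf Theorem 1.1} (Khlifa et al. (2016), Theorem 3){\bf :} {\it Let the coefficients be bounded and measurable, and let $Y$ be continuous. Suppose that $S$ has a concave modulus of continuity $k$ and that $\sigma_1$ has a modulus $\rho$ in $x$, with $\int_{0+}du/k(u)=\int_{0+}du/\rho^2(u)=\infty$. Then \eqref{model} has a unique strong solution.}
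\vsp
\NI{\bf Theorem 1.2} (Zvonkin (1974), Veretennikov (1980)){\bf :} {\it Let $\sigma_2\equiv1$, and let $\sigma_1$ be bounded, bounded away from zero and Lipschitz in $x$. Then \eqref{model} has a unique strong solution for every bounded Borel function $S$.}
\vsp
The first theorem makes no use of the noise and covers no H\"older class of order $\alpha<1$. The second needs no smoothness of $S$, but excludes stochastic volatility. Its proof solves a backward parabolic equation, whose solution is not adapted when the volatility is random. Girsanov's theorem does not help either, since removing the trend changes the Wiener process of which the volatility is a functional.

We find out how much of Theorem 1.2 survives. If $S$ is $\alpha$-H\"older and the nondegenerate volatility $V_t=\sigma_2(t,Y_t)$ has $\gamma$-H\"older paths, then the exact condition is
\begin{equation}\label{thr}
\alpha+2\gamma\geq1 .
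\end{equation}
The heuristic reason is as follows. At a small scale $\ell$, the trend has slopes of order $\pm\ell^{\alpha-1}$, which Brownian motion averages out in time $\ell^2$. In that time the volatility can change by $\ell^{2\gamma}$. By slowing the process down where $S$ increases, it leaves a mean slope of order $\ell^{\alpha+2\gamma-1}$, and this drives solutions apart.

Earlier work on regularization by noise with random coefficients relies mostly on Malliavin calculus; see Duboscq and R\'eveillac (2016), Menoukeu-Pamen and Tangpi (2019) and Zhao (2022). The closest positive result is Theorem 1.1 of Zhao (2022). It treats H\"older drifts when the coefficients are functionals of $W$ whose Malliavin derivatives $D_s\sigma_t$, $D_sb_t$ satisfy moment bounds uniformly in $s\leq t$. Our Theorem 3.1 asks for regularity in time instead, and assumes nothing about how $V$ depends on $W$. It covers semimartingales, with or without jumps, and rough volatilities, for which $D_sV_t$ is unbounded.

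In the negative direction, Flandoli et al. (2010) observed that a random drift such as $|x-W_t|^{1/2}$ can cancel the noise. Equations without strong solutions were given by Tsirelson (1975) with a path-dependent drift, by Barlow (1982) with an irregular coefficient $\sigma(x)$, and by Hess-Childs and Rowan (2026) with drifts bounded in H\"older spaces of negative order. In our Theorems 3.2 and 3.3 the drift is nonrandom and H\"older continuous, of any order below one, and the diffusion coefficient does not depend on $x$. To our knowledge, neither half of the criterion \eqref{thr} is in the literature.

The proofs use several known ideas. Section 2 adapts the transformation of Zvonkin (1974). It freezes the random coefficient over short times, as in Fournier and Printems (2010), and it smooths each frequency block over its own past time window, as in Gubinelli et al. (2015). The last step is a log-Lipschitz argument (cf. Fang and Zhang (2005)). Theorem 3.2 uses a corrector, as in homogenization, and its mechanism is related to the transport by state-dependent diffusion of B\"uttiker (1987). Theorem 3.3 uses the alternating sine shears of Pierrehumbert (1994). Placing shears at dyadic scales to exclude strong solutions is the strategy of Hess-Childs and Rowan (2026). In our case the shears would be harmless under Brownian noise, and they act through a resonance with the volatility.

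The letters $c$ and $C$ stand for positive constants which may change from line to line.

\section{Preliminaries}
Let $(\Omega,\clf,\{\clf_t\},P)$ satisfy the usual conditions. Let $W$ be a Wiener process of any finite dimension for this filtration, and let $V$ be an adapted c\`adl\`ag process with values in a Borel subset of a Euclidean space. We study
\begin{equation}\label{sde}
dX_t=b(t,X_t,V_t)\,dt+\sigma(t,X_t,V_t)\,dW_t,\quad X_0=x_0\in\R^d,\quad 0\leq t\leq T,
\end{equation}
with nonrandom Borel coefficients. The model \eqref{model} is the case $b=S(x)$, $\sigma=\epsilon\sigma_1(t,x)v$. A solution is {\it strong} if it is adapted to the augmented filtration of $(W,V)$.

Write $\|g\|_\alpha=\sup|g|+\sup_{x\neq x'}|g(x)-g(x')|/|x-x'|^\alpha$. Fix $0<\alpha<1$ and put
$$\beta=(1-\alpha)/2 .$$
For $t<0$, set $V_t=V_0$ and $\sigma(t,\cdot,\cdot)=\sigma(0,\cdot,\cdot)$. Define
$$K_t=1+\sup_{j\geq0}\,4^{j(1+\beta)}\int_{t-4^{-j}}^t|V_t-V_r|\,dr .$$
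We use the following conditions, in which $L$ is a constant.
\vsp
\NI$(A_1)$ $\|b(t,\cdot,v)\|_\alpha\leq L$ and $\|b(t,\cdot,v)-b(t,\cdot,v')\|_\alpha\leq L|v-v'|$.

\NI$(A_2)$ $|\sigma|\leq L$, $\sigma\sigma^*\geq L^{-1}I$, and
$$|\sigma(t,x,v)-\sigma(t',x',v')|\leq L(|t-t'|^\beta+|x-x'|+|v-v'|).$$
$(A_3)$ $\int_0^TK_t\,dt<\infty$ almost surely.
\vsp
\NI{\bf Remarks 2.1:} Condition $(A_3)$ clearly holds if the paths of $V$ are $\gamma$-H\"older with $\gamma\geq\beta$, which is \eqref{thr}. It also holds if they have finite $p$-variation with $1\leq p<1/\beta$. Indeed, in that case $\int_0^T|V_t-V_{t-h}|^p\,dt\leq C(\omega)h$. Replacing the supremum by a sum gives $\int_0^TK_t\,dt\leq T+C(\omega)\sum_j4^{j(\beta-1/p)}$. A semimartingale has finite $p$-variation for every $p>2$ (L\'epingle (1976)), so it satisfies $(A_3)$ for every $\alpha$.
\vsp
\NI{\bf Lemma 2.1:} {\it Assume $(A_1)$ and $(A_2)$. There are progressively measurable random fields $u$ and $R$, from $[0,T]\times\R^d$ to $\R^d$, such that $|\nabla u|\leq1/2$, $|\nabla^2u|\leq C$,
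\begin{equation}\label{loglip}
|R(t,x)-R(t,x')|\leq CK_t\,|x-x'|\log\frac1{|x-x'|},\qquad 0<|x-x'|\leq\frac14,
\end{equation}
and the following holds. If $dX_t=[b(t,X_t,V_t)+e_t]\,dt+\sigma(t,X_t,V_t)\,dW_t$ with $e$ bounded and progressively measurable, then $\Phi_t(x)=x+u(t,x)$ satisfies}
\begin{equation}\label{ito}
d\Phi_t(X_t)=[R(t,X_t)+\nabla\Phi_t(X_t)e_t]\,dt+\nabla\Phi_t(X_t)\sigma(t,X_t,V_t)\,dW_t .
\end{equation}
\vsp
\NI{\bf Proof:} {\it Step 1: Frozen equations.} Put $a(t,x)=\sigma\sigma^*(t,x,V_t)$ and $\rho(r,r')=|V_r-V_{r'}|+|r-r'|^\beta$. Then
$$|a(r,z)-a(r',z')|\leq C(\rho(r,r')+|z-z'|).$$
Consider random fields $f(r;s,x)$, with $r,s\in[0,T]$ and $x\in\R^d$, which are measurable for the product of the progressive $\sigma$-field in $(r,\omega)$ and the Borel $\sigma$-field in $(s,x)$. One may regard $f(r;s,\cdot)$ as a forecast for time $s$ made at time $r$. Let $\tn f$ be the least constant such that
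$$\|f(r;s,\cdot)\|_\alpha\leq\tn f,\qquad \|f(r;s,\cdot)-f(r';s,\cdot)\|_\alpha\leq\tn f\,\rho(r,r')$$
for all $\omega,r,r',s$. The fields of finite norm form a Banach space, and $\tn{fg}\leq C\tn f\,\tn g$. For $r<0$ we set $f(r;\cdot)=f(0;\cdot)$. In Steps 1--3 we fix an $\R^d$-valued field $f$ with $\tn f\leq1$.

Let $\Delta_j$, $j\geq0$, be the Littlewood--Paley blocks in $x$ at frequencies of order $2^j$. Let $P^Q_s$ be convolution with the normal law $N(0,sQ)$. For $Q\geq L^{-1}I$ and $n\geq0$,
\begin{equation}\label{heat}
\|\nabla^nP^Q_s\Delta_jg\|_\infty\leq C_n2^{j(n-\alpha)}e^{-c4^js}\|g\|_\alpha .
\end{equation}
For $Q=L^{-1}I$ this follows from Lemmas 2.1 and 2.4 of Bahouri et al. (2011). The general case follows because $P_s^{Q-L^{-1}I}$ is a contraction. Define
$$U^{r,z}_j(t,x)=\int_t^T\big(P^{a(r,z)}_{s-t}\Delta_jf(r;s,\cdot)\big)(x)\,ds .$$
This function is known at time $\max(r,0)$, and it solves
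\begin{equation}\label{frozen}
\partial_tU_j^{r,z}+\tfrac12a(r,z):\nabla^2U_j^{r,z}+\Delta_jf(r;t,\cdot)=0,
\end{equation}
where $Q:\nabla^2=\sum_{i,l}Q_{il}\partial_i\partial_l$. The derivative of $P_s^Q$ with respect to $Q$ in the direction $Q'$ is $\frac s2Q':\nabla^2P^Q_s$. Hence \eqref{heat} gives
\begin{equation}\label{U}
\begin{split}
\|\nabla^nU_j^{r,z}\|_\infty&\leq C_n2^{j(n-2-\alpha)},\\
\|\nabla^n(U_j^{r,z}-U_j^{r',z'})\|_\infty&\leq C_n2^{j(n-2-\alpha)}(\rho(r,r')+|z-z'|).
\end{split}
\end{equation}

{\it Step 2: Averaging over the recent past.} Let $k$ be a smooth probability density with compact support in $(0,1)\times\{|x|<1\}$. Put $k_j(t,x)=2^{j(d+2)}k(4^jt,2^jx)$ and
$$u_j(t,x)=\iint k_j(t-r,x-z)\,U_j^{r,z}(t,x)\,dr\,dz .$$
Only $r<t$ contributes, so $u_j$ is adapted. By \eqref{frozen} and \eqref{U}, it is smooth in $x$ and Lipschitz in $t$, with
\begin{equation}\label{uj}
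\|\nabla^nu_j\|_\infty\leq C_n2^{j(n-2-\alpha)},\qquad\|\partial_t\nabla^nu_j\|_\infty\leq C_n2^{j(n-\alpha)} .
\end{equation}
Interpolation between $n=1$ and $n=2$ yields $\|\nabla u_j(t,\cdot)\|_\alpha\leq C2^{-j}$ and
\begin{equation}\label{small}
\|\nabla u_j(t,\cdot)-\nabla u_j(t',\cdot)\|_\alpha\leq C2^{-j}\min(1,4^j|t-t'|)\leq C2^{-j\alpha}|t-t'|^\beta .
\end{equation}

{\it Step 3: The error.} Let $R_j=\partial_tu_j+\frac12a(t,x):\nabla^2u_j+\Delta_jf(t;t,\cdot)$. We claim that
\begin{equation}\label{Rj}
|R_j(t,x)|\leq CK_t2^{-j},\qquad |R_j(t,x)-R_j(t,x')|\leq CK_t|x-x'| .
\end{equation}
By \eqref{frozen}, with $k_j$ and its derivatives evaluated at $(t-r,x-z)$,
\begin{align*}
R_j={}&\iint k_j\Big\{\Delta_j[f(t;t,\cdot)-f(r;t,\cdot)]+\tfrac12[a(t,x)-a(r,z)]:\nabla^2U_j^{r,z}\Big\}\,dr\,dz\\
&+\iint\Big\{\big[\partial_tk_j+\tfrac12a(t,x):\nabla^2k_j\big]U_j^{r,z}+\big(a(t,x)\nabla k_j\big)\cdot\nabla U_j^{r,z}\Big\}\,dr\,dz .
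\end{align*}
Fix $t$ and $z_0$, and let $|x-z_0|<2^{-j}$. Every derivative of $k_j$ has integral zero. So in the second line we may replace $U_j^{r,z}$ by $U_j^{r,z}-U_j^{t,z_0}$. By \eqref{U}, every term then carries a factor $\rho(t,r)+2^{-j}$. The definition of $K_t$ and the inequality $2^{-j}\leq4^{-j\beta}$ give
$$\iint|\partial_t^m\nabla^nk_j|\,(\rho(t,r)+2^{-j})\,dr\,dz\leq C_{m,n}2^{j(2m+n)}4^{-j\beta}K_t .$$
Each term is therefore at most $C2^{-j\alpha}4^{-j\beta}K_t=C2^{-j}K_t$.

Now differentiate in $x$. A derivative falling on $k_j$, on $U_j$ or on $\Delta_jf$ costs a factor $2^j$. A derivative falling on the Lipschitz function $a(t,\cdot)$ leaves a term bounded by $C2^{-j\alpha}$. Since $z_0$ is arbitrary, \eqref{Rj} follows.

{\it Step 4: The first order term.} For an integer $J$, let ${\cal T}f=\sum_{j\geq J}u_j$. This is linear in $f$. By Step 2, the field $(r;s,x)\mapsto\nabla{\cal T}f(r,x)$ has norm at most $C2^{-J\alpha}\tn f$, with $C$ independent of $J$. By $(A_1)$, the field $f_0(r;s,x)=b(s,x,V_r)$ has norm at most $L$. For large $J$ the contraction principle gives a solution of
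$$f(r;s,x)=f_0(r;s,x)+f_0(r;s,x)\cdot\nabla{\cal T}f(r,x),\qquad\tn f\leq2L .$$
Put $u={\cal T}f$. By \eqref{uj}, $\nabla^2u$ is bounded, and $|\nabla u|\leq1/2$ if $J$ is large. Taking $r=s=t$ in the last equation, and writing $b=b(t,x,V_t)$, we get
$$R:=\partial_tu+\tfrac12a:\nabla^2u+b\cdot\nabla u+b=\sum_{j\geq J}R_j+\Big(1-\sum_{j\geq J}\Delta_j\Big)f(t;t,\cdot).$$
The last term contains only low frequencies and has Lipschitz constant at most $C2^J$. By \eqref{Rj}, the increments of the sum are at most $CK_t\sum_j\min(2^{-j},|x-x'|)$. This proves \eqref{loglip}.

Each $u_j$ is adapted and has no martingale part, so the It\^o--Wentzell formula for $u_j(t,X_t)$ has the form of the ordinary It\^o formula. By \eqref{uj}, the series for $u$, $\partial_tu$, $\nabla u$ and $\nabla^2u$ converge uniformly. Summing over $j$ gives \eqref{ito}.
\vsp
\NI{\bf Lemma 2.2:} {\it Assume $(A_1)$--$(A_3)$. Let $X$ and $X'$ solve \eqref{sde} with additional progressively measurable drifts $e$ and $e'$ bounded by $\delta$. Then $\sup_{t\leq T}|X_t-X'_t|\to0$ in probability as $\delta\to0$, uniformly over such pairs.}
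\vsp
\NI{\bf Proof:} Let $Z_t=\Phi_t(X_t)-\Phi_t(X'_t)$, so that $|X_t-X_t'|\leq2|Z_t|$. Fix $0<\delta<\eta\leq1/8$ and $N>0$. Let $\tau$ be the first time at which $|Z_t|=\eta$, or $\int_0^tK_s\,ds=N$, or $t=T$. Put $q_t=|Z_t|^2+\delta^2$.

The function $\nabla\Phi_t\,\sigma$ is Lipschitz in $x$, and $q\log(1/q)$ increases on $(0,1/e)$. Hence, by Lemma 2.1, up to time $\tau$ the drift of $q_t$ is bounded by $CK_tq_t\log(1/q_t)$ and its diffusion coefficient by $Cq_t$. Let $\Lambda(q)=\log\log(1/q)$. By It\^o's formula, $\Lambda(q_t)$ has drift bounded by $CK_t$ and a bounded diffusion coefficient. Therefore
$$E[\Lambda(\delta^2)-\Lambda(q_\tau)]\leq CN .$$
The variable in brackets is nonnegative, and it is at least $\Lambda(\delta^2)-\Lambda(\eta^2)$ when $|Z_\tau|=\eta$. Thus
$$P\Big(\sup_{t\leq T}|X_t-X'_t|>2\eta\Big)\leq P\Big(\int_0^TK_t\,dt\geq N\Big)+\frac{CN}{\Lambda(\delta^2)-\Lambda(\eta^2)} .$$
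Let $\delta\to0$ and then $N\to\infty$.

\section{Main Results}
\NI{\bf Theorem 3.1:} {\it Let $0<\alpha<1$ and $d\geq1$. Under $(A_1)$--$(A_3)$, the equation \eqref{sde} has a strong solution, and any two solutions are indistinguishable. In particular, under $(A_1)$ and $(A_2)$, this is so if

(i) $V$ has $\gamma$-H\"older paths with $\alpha+2\gamma\geq1$; or

(ii) $V$ has paths of finite $p$-variation with $p\geq1$ and $\alpha+2/p>1$; or

(iii) $V$ is a semimartingale.}
\vsp
Below the threshold, uniqueness can be destroyed for every trend which is uniformly rough near the starting point. We say that a bounded function $S$ on $\R$ has {\it exact order $\alpha$ near $x_0$} if there is a neighbourhood of $x_0$ with the following property. For every $\delta\in(0,\alpha)$, we have $\|S\|_{\alpha-\delta}<\infty$, and there is $c_\delta>0$ such that
$$\sup_IS-\inf_IS\geq c_\delta|I|^{\alpha+\delta}$$
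for all intervals $I$ in that neighbourhood.
\vsp
\NI{\bf Theorem 3.2:} {\it Let $\alpha,\gamma>0$ with $\alpha+2\gamma<1$, and let $\epsilon,\kappa>0$. Let $S$ have exact order $\alpha$ near $x_0$. There is a process $V$, adapted to the filtration of $W$, with $\|V-1\|_\gamma\leq\kappa$ almost surely, such that the scalar equation
\begin{equation}\label{one}
dX_t=S(X_t)\,dt+\epsilon V_t\,dW_t,\quad X_0=x_0,
\end{equation}
has two strong solutions with different laws. Almost surely, they differ on every interval $[0,t]$, $t>0$.}
\vsp
In dimension one a continuous bounded trend always admits a strong solution of \eqref{one}, namely the greatest one. In higher dimensions even this fails.
\vsp
\NI{\bf Theorem 3.3:} {\it Let $\alpha,\gamma>0$ with $\alpha+2\gamma<1$, let $\kappa>0$, and let $W$ have dimension $d\geq2$. There are a nonrandom, bounded, divergence-free vector field $b$, $\alpha$-H\"older in $(t,x)$, and a scalar process $V$, adapted to the filtration of $W$, with $\|V-1\|_\gamma\leq\kappa$ almost surely, such that
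\begin{equation}\label{two}
dX_t=b(t,X_t)\,dt+V_t\,dW_t,\quad X_0=x_0,
\end{equation}
has no strong solution for any $x_0\in\R^d$.}
\vsp
\NI{\bf Remarks 3.1:} The Weierstrass function $S(x)=\sum_{n\geq0}2^{-n\alpha}\cos(2^nx)$ is $\alpha$-H\"older and has exact order $\alpha$ near every point. We recall the classical argument for the lower bound. Take a Schwartz function $\phi$ whose Fourier transform is supported in $(1/2,2)$ and equals one at the point $1$. Then
$$\Big|\int[S(x+2^{-n}y)-S(x)]\phi(y)\,dy\Big|=2^{-n\alpha-1}.$$
By the H\"older bound, the region $|y|>y_0$ contributes at most half of this, for a suitable $y_0$ independent of $x$ and $n$. So $S$ oscillates by at least $c2^{-n\alpha}$ within distance $y_02^{-n}$ of $x$.

Adding a constant makes $S$ strictly positive. The equation \eqref{one} is then uniquely solvable for every constant volatility, including zero, but not for the volatility of Theorem 3.2.

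In the restatement of our Theorem 1.1 in Prakasa Rao (2024, Theorem 1.2), the powers of $k$ and $\rho$ are interchanged, which would admit all trends of order $\alpha\geq1/2$. Theorem 3.2 shows that this version fails even for nondegenerate volatility.
\vsp
The three theorems and the Weierstrass example give the criterion \eqref{thr}.
\vsp
\NI{\bf Corollary 3.4:} {\it Fix $\alpha,\gamma\in(0,1)$ and $d\geq1$. Consider all equations \eqref{two} in which $b$ is nonrandom, bounded and $\alpha$-H\"older, and $V$ is adapted to the filtration of $W$, takes values in $[1/2,2]$ and has $\gamma$-H\"older paths. All of them have exactly one strong solution if and only if $\alpha+2\gamma\geq1$. For $d\geq2$, all of them have at least one strong solution if and only if $\alpha+2\gamma\geq1$.}
\vsp
The criterion concerns volatility of unspecified form. A particular volatility may behave better, for example if it is independent of $W$. We do not know whether $b$ in Theorem 3.3 can be taken independent of $t$.

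We return to estimation. Theorem 3.1 makes \eqref{model} a well defined statistical model over a H\"older class of trends. The kernel estimator of Kutoyants (1994) and Prakasa Rao (2024) is
$$\widehat S_t=\frac1{\varphi_\epsilon}\int_0^TG\Big(\frac{\tau-t}{\varphi_\epsilon}\Big)\,dX_\tau ,$$
where $G$ is bounded, has compact support and integrates to one. The following elementary bound shows that its analysis does not need the Lipschitz condition either.
\vsp
\NI{\bf Proposition 3.5:} {\it Let $\|S\|_\alpha\leq L$ and $|\sigma_1\sigma_2|\leq L$, and let $X$ be any solution of \eqref{model}. Let $\varphi_\epsilon=\epsilon^{2/(2\alpha+1)}$ and $0<T_1\leq T_2<T$. Then, for small $\epsilon$,
$$\sup_{T_1\leq t\leq T_2}E|\widehat S_t-S(X_t)|^2\leq C\epsilon^{4\alpha/(2\alpha+1)},$$
where $C$ depends only on $\alpha,L,G$ and $T$. If also $\alpha\geq1/2$ and $S\geq1/L$, then $S(X_t)$ may be replaced by $S(x_t)$, where $x_t$ solves $dx_t/dt=S(x_t)$ from $x_0$.}

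\section{Proofs of Theorems}
\NI{\bf Proof of Theorem 3.1:} Uniqueness is Lemma 2.2 with $e=e'=0$. For existence, mollify $b$ in $x$ at scale $1/n$. The resulting drift $b_n$ is Lipschitz in $x$, and $|b_n-b|\leq Ln^{-\alpha}$. The equation with drift $b_n$ has a strong solution $X^n$. By Lemma 2.2, the sequence $X^n$ is Cauchy for uniform convergence in probability. The coefficients are bounded and continuous in $x$, so the limit is a strong solution of \eqref{sde}. The cases (i)--(iii) follow from Remarks 2.1.
\vsp
\NI{\bf Notation for Theorems 3.2 and 3.3:} Fix $\theta\in(2\gamma,1-\alpha)$. A number $\mu\in(0,1)$ will be specified in each proof. Put
$$\ell_k=2^{-k},\qquad t_k=\ell_k^{\mu/2},\qquad\tau_k=t_k-t_{k+1},\qquad s_k=(t_k+t_{k+1})/2 .$$
We call $[t_{k+1},t_k]$ {\it stage $k$}. The stages accumulate at time zero, and stage $k-1$ follows stage $k$. Let $\chi_k$ be smooth and supported in $[s_k,t_k]$, with
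$$0\leq\chi_k\leq1,\qquad|\chi_k'|\leq C/\tau_k,\qquad\int\chi_k^2\,dt\geq\tau_k/4 .$$
We use only the stages $k\geq k_0$, with $k_0$ large. In particular $t_k\leq T$, $\tau_k\geq\ell_k$ and $\ell_k^\theta\leq1/2$. Constants do not depend on $k$, and we often omit this index.

In each proof we first construct a process $V$ with $V_0=1$ whose paths are H\"older of every order below $\theta/2$. Since $\gamma<\theta/2$, the norm $\|V-1\|_\gamma$ on $[0,t]$ is a continuous adapted process vanishing at $t=0$. Let $\zeta$ be the first time it reaches $\kappa$, or $T$ if it never does. Then $\zeta>0$ almost surely, and the volatility in the theorem will be $V_{t\wedge\zeta}$.
\vsp
\NI{\bf Proof of Theorem 3.2:} Replacing $X$ by $(X-x_0)/\epsilon$, we may take $x_0=0$ and $\epsilon=1$. Once $V$ is given, \eqref{one} is, path by path, a scalar ordinary differential equation for $X-\int V\,dW$ with a bounded continuous right side. From any initial time and point it has a least and a greatest solution. These are adapted, being limits of the solutions for Lipschitz trends which increase, or decrease, strictly to $S$.

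{\it Step 1: The feedback.} Choose $\nu>0$, and then $\delta\in(0,\alpha)$, so small that
$$(1+\nu)(\alpha-\delta)>\alpha+\delta,\qquad\mu:=1-\alpha-\delta-(1+\nu)\theta>0 .$$
Let $I_0=[-2^{-k_1},2^{-k_1}]$, $k_1\geq0$, lie in the neighbourhood where the oscillation of $S$ is bounded below. Put $h=\ell^{1+\nu}$, and divide $I_0$ into dyadic intervals $I$ of length $\ell$. In the middle third of each $I$, choose $y<y'$ with $|S(y')-S(y)|\geq c\ell^{\alpha+\delta}$. Let $\psi_I$ be the indicator of $[y,y']$, mollified at scale $h$ and multiplied by the sign of $S(y')-S(y)$. For large $k$ it is supported in $I$, and
$$-\int\psi_I'S\,dx\geq|S(y')-S(y)|-Ch^{\alpha-\delta}\geq c\ell^{\alpha+\delta}.$$
The function $g=g_k=h^\theta\sum_I\psi_I$ therefore satisfies
\begin{equation}\label{g}
\begin{gathered}
|g|\leq\ell^\theta,\qquad\|g\|_\theta\leq C,\qquad|g'|+|g''|\leq Ch^{-2},\\
\int_I|g'|\,dx\leq2,\qquad-\int_Ig'S\,dx\geq c_0\ell^{-\mu}|I|,
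\end{gathered}
\end{equation}
with a constant $c_0>0$. Set
$$A(t,x)=1+\sum_{k\geq k_0}\chi_k(t)g_k(x),\qquad\Sigma=A^{-1/2}.$$
Then $1/2\leq A\leq3/2$. The function $\Sigma$ is $\theta$-H\"older in $(t,x)$. For each $t_*>0$ it is Lipschitz in $x$, uniformly in $t\geq t_*$.

{\it Step 2: The volatility.} Consider
\begin{equation}\label{closed}
dX_t=S(X_t)\,dt+\Sigma(t,X_t)\,dW_t,\qquad X_0=0 .
\end{equation}
Its coefficients are bounded and continuous and $\Sigma$ is nondegenerate. So it has a weak solution, unique in law (Stroock and Varadhan (1979), Theorem 7.2.1).

We show that the solution is strong by the local time method (Le Gall (1983); Revuz and Yor (1999), Section IX.3). Let $X$ and $X'$ be solutions with the same $W$. On $[t_*,T]$ we have $d\langle X-X'\rangle\leq C(t_*)(X-X')^2dt$. By the occupation times formula, the local time of $X-X'$ at zero does not increase there. Since $t_*$ is arbitrary and local time is continuous in $t$, it vanishes. By Tanaka's formula, $\max(X,X')$ also solves \eqref{closed}. It has the same law as $X$ and $X'$, so $X=X'$. By the Yamada--Watanabe theorem, $X$ is adapted to the filtration of $W$.

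Put $V_t=\Sigma(t,X_t)$. Its paths are H\"older of every order below $\theta/2$, and $V_0=1$. From now on $V$ is a fixed process. The process $X$ solves \eqref{one}, and $X+D$ does so if and only if $D_0=0$ and
\begin{equation}\label{D}
\dot D_t=S(X_t+D_t)-S(X_t).
\end{equation}

{\it Step 3: A corrector for $\log D$.} Fix a stage $k$, and define $r=r_k$ by $r^{\alpha-\delta}=h^2$. By \eqref{g}, there is a continuous function $w\geq c_0\ell^{-\mu}$ on $\R$ with $\int_I(g'S+w)\,dx=0$ for every $I$. For $D>0$, let $S_D(x)=\int_0^1S(x+\lambda D)\,d\lambda$, so that $S_D'(x)=[S(x+D)-S(x)]/D$. Define
\begin{align*}
H(t,x,D)&=A(t,x)S_D(x)-\chi_k(t)\int_0^x(g'S_D+w)\,dz,\\
\Gamma(t,x,D)&=2\int_0^xH(t,z,D)\,dz .
\end{align*}
Then $\Gamma$ is of class $C^{1,2,1}$ on the stage, and
\begin{equation}\label{cell}
\tfrac12\Sigma^2\partial_x^2\Gamma=S_D'-\chi_kw/A .
\end{equation}
We claim that, for $x\in I_0$ and $0<D\leq r$,
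\begin{equation}\label{Gam}
|\Gamma|+|\partial_x\Gamma|\leq C,\qquad|\partial_t\Gamma|\leq C/\tau_k,\qquad|\partial_D\Gamma|\leq Ch^{-2}.
\end{equation}
Indeed, $\int_0^x(g'S+w)\,dz$ vanishes at the end points of each $I$, and it is at most $4\|S\|_\infty$ in absolute value between them. Also $\int_{I_0}|g'|\,|S_D-S|\,dz\leq C\ell^{-1}r^{\alpha-\delta}\leq C$. This gives the first two bounds. For the third, note that $\partial_DS_D=\partial_x\widetilde S_D$, where $\widetilde S_D(x)=\int_0^1\lambda S(x+\lambda D)\,d\lambda$ is bounded by $\|S\|_\infty$. Integration by parts in $\int A\,\partial_x\widetilde S_D$ and in $\int g'\,\partial_x\widetilde S_D$ gives $|\partial_D\Gamma|\leq C(1+\|g'\|_\infty+\|g''\|_\infty)$.

{\it Step 4: Growth of the gap.} Let $D$ be any adapted solution of \eqref{D} on stage $k$. Put
$$M_t=\int_{t_{k+1}}^t1_{\{X_s\in I_0,\ 0<D_s\leq r\}}\,\partial_x\Gamma(s,X_s,D_s)V_s\,dW_s .$$
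By Doob's inequality, $|M|\leq1$ throughout the stage, except on an event of probability at most $C\tau_k$. Suppose that this bound holds and that $X$ stays in $I_0$ during the stage.

Let $[s,t]$ be a part of the stage on which $0<D\leq r$. There, $\log D$ has derivative $S_D'(X)$, and $|\dot D|\leq Ch^2$. Apply It\^o's formula to $\Gamma(t,X_t,D_t)$ and use \eqref{cell} and \eqref{Gam}. We obtain
\begin{equation}\label{grow}
\log D_t-\log D_s\geq c\ell^{-\mu}\int_s^t\chi_k(v)\,dv-C .
\end{equation}
In particular $D$ cannot pass from a positive value to zero. We deduce that, for large $k$,
\begin{equation}\label{step}
D_{t_{k+1}}\geq r_{k+1}^2\quad\mbox{implies}\quad D_{t_k}\geq r_k^2 .
\end{equation}
If $D$ stayed below $r$ during the whole stage, \eqref{grow} would give $\log D_{t_k}\geq c2^{k\mu/2}-Ck>0$, which is absurd. So $D\geq r$ at some time in the stage. Applying \eqref{grow} from the last such time gives $D_{t_k}\geq e^{-C}r\geq r^2$.

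{\it Step 5: Conclusion.} Let $D^n$ be the greatest solution of \eqref{D} on $[t_n,T]$ with $D^n_{t_n}=r_n^2$. Fix a large $m$. By \eqref{step}, for all $n>m$,
$$P(D^n_{t_m}\geq r_m^2)\geq1-p_m,\qquad p_m=Ct_m+P(X\mbox{ leaves }I_0\mbox{ by time }t_m).$$
With probability at least $1-p_m$, this event occurs for infinitely many $n$. The functions $D^n$, extended as constants to $[0,t_n]$, are uniformly Lipschitz. A subsequence then converges to a solution of \eqref{D} with $D_0=0$ and $D_{t_m}\geq r_m^2$. Since $p_m\to0$, the greatest solution of \eqref{one} almost surely exceeds $X$ at infinitely many of the times $t_m$.

Now replace $V$ by $V_{t\wedge\zeta}$, and let $\underline X\leq\overline X$ be the least and greatest solutions of \eqref{one}. They are strong, and the replacement does not change them on $[0,\zeta]$. So, almost surely, they differ at infinitely many $t_m$. Hence $E\underline X_{t_m}<E\overline X_{t_m}$ for some $m$, and their laws differ. This proves Theorem 3.2.
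\vsp
\NI{\bf Proof of Theorem 3.3:} {\it Step 1: The coefficients.} Take $\mu=1-\alpha-\theta$. In stage $k$, let $(p,q)=(p_k,q_k)$ be $(1,2)$ if $k$ is even and $(2,1)$ if $k$ is odd. Thus $q_{k-1}=p_k$. On $[s_k,t_k]$, let
$$b^p(t,x)=\ell^\alpha\chi_k(t)\sin(x^q/\ell),$$
and let the other components of $b$ vanish. On the same interval, define $N$ and $V$ by the Lipschitz equation
\begin{equation}\label{N}
dN_t=V_t\,dW^q_t,\quad N_{s_k}=0,\qquad V_t=\big(1+\ell^\theta\chi_k(t)\cos(N_t/\ell)\big)^{-1/2}.
\end{equation}
At all other times put $b=0$ and $V=1$. Note that on $[s_k,t_k]$ the process $V$ depends only on the increments of $W$ in that interval.

The field $b$ is bounded and divergence-free. It is $\alpha$-H\"older in $(t,x)$ because $\tau_k\geq\ell_k$. The martingale $M=\int V\,dW$ has H\"older paths of every order below $1/2$. Within a stage, $|V_t-V_s|\leq C(|t-s|+|M_t-M_s|)^\theta$, and $V=1$ at the ends of each stage. So $V$ has H\"older paths of every order below $\theta/2$.

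{\it Step 2: Resonance.} For any solution of \eqref{two}, we have $X^q_t=X^q_{s_k}+N_t$ on $[s_k,t_k]$. Therefore
\begin{equation}\label{shear}
X^p_{t_k}=X^p_{s_k}+M^p_{t_k}-M^p_{s_k}+\ell\,{\rm Im}\big(e^{iX^q_{s_k}/\ell}\,\Xi_k\big),\qquad
\Xi_k=\ell^{\alpha-1}\int\chi_k e^{iN_t/\ell}\,dt .
\end{equation}
By \eqref{N}, $dt=(1+\ell^\theta\chi_k\cos(N/\ell))\,d\langle N\rangle$. Hence
\begin{align*}
\int\chi_k\cos\frac N\ell\,dt={}&\frac{\ell^\theta}2\int\chi_k^2\,d\langle N\rangle\\
&+\int\chi_k\cos\frac N\ell\,d\langle N\rangle+\frac{\ell^\theta}2\int\chi_k^2\cos\frac{2N}\ell\,d\langle N\rangle .
\end{align*}
The first term is at least $c\ell^\theta\tau_k$. It\^o's formula for $\ell^2\chi_k^j\cos(jN/\ell)$, $j=1,2$, shows that the other two terms have $L^2$-norm at most $C\ell$. So ${\rm Re}\,\Xi_k\geq c\ell^{-\mu/2}-\xi_k$ with $E\xi_k^2\leq C\ell^{2\alpha}$. Put $\eta_k=\ell_k^{\mu/3}$. By Chebyshev's inequality, for large $k$,
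\begin{equation}\label{Xi}
P(|\Xi_k|<2/\eta_k)\leq C\ell_k^{2\alpha}.
\end{equation}

{\it Step 3: Resampling.} Suppose that $X=F(W)$ is a strong solution. Fix $n$, and let $W'$ be obtained from $W$ by replacing its increments on $[0,s_n]$ by those of an independent Wiener process. Let $X'=F(W')$ and $D=X-X'$. On $[s_n,T]$, the two processes are driven by the same Wiener increments and the same volatility.

Let ${\cal G}_n$ be generated by the increments of $W$ after $s_n$. Given ${\cal G}_n$, the processes $X$ and $X'$ are independent and identically distributed. The $\sigma$-fields ${\cal G}_n$ increase to the $\sigma$-field of $W$. Hence, for every fixed $t$,
\begin{equation}\label{conv}
E|D_t|^2=2E|X_t-E(X_t|{\cal G}_n)|^2\to0\quad\mbox{as }n\to\infty .
\end{equation}

{\it Step 4: The two solutions stay apart.} For $k_0\leq k\leq n$, let
$$\Omega_k=\{|\sin(D^{q_k}_{s_k}/2\ell_k)|\geq\eta_k\}.$$
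Let $\{{\cal H}_t\}$ be the filtration of $(W,W')$. On $[t_{k+1},s_k]$ we have $b=0$ and $V=1$. There the increments of $X$ and $X'$ are Wiener increments, equal if $k<n$ and independent if $k=n$. In both cases their sum is independent of their difference.

A normal variable of variance at least one, reduced modulo $2\pi$, has a density bounded by an absolute constant. Applying this to $D^{q_n}_{s_n}/2\ell_n$, given ${\cal H}_{t_{n+1}}$, we get $P(\Omega_n^c)\leq C\eta_n$.

Let $k_0<k\leq n$. Since $D_{s_{k-1}}=D_{t_k}$ and $\ell_{k-1}=2\ell$, the formula \eqref{shear} gives
$$\frac{D^{q_{k-1}}_{s_{k-1}}}{2\ell_{k-1}}=\frac{D^p_{s_k}}{4\ell}+B\cos\phi,$$
where
$$B=\frac{|\Xi_k|}2\sin\frac{D^q_{s_k}}{2\ell},\qquad\phi=\frac{X^q_{s_k}+X'^q_{s_k}}{2\ell}+\arg\Xi_k .$$
Condition on ${\cal H}_{t_{k+1}}$, $D_{s_k}$ and $\Xi_k$. The variable $\Xi_k$ is independent of ${\cal H}_{s_k}$. So $\phi$ is conditionally normal with variance at least $\tau_k/4\ell^2\geq1$. Thus $\cos\phi$ has a conditional density at most $C(1-y^2)^{-1/2}$, and this function belongs to $L^{3/2}[-1,1]$.

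On $\Omega_k\cap\{|\Xi_k|\geq2/\eta_k\}$ we have $|B|\geq1$. For such $B$ and any real $z$, the set $\{y\in[-1,1]:|\sin(z+By)|<\eta\}$ has measure at most $C\eta$. By H\"older's inequality and \eqref{Xi},
$$P(\Omega_k\setminus\Omega_{k-1})\leq C(\eta_{k-1}^{1/3}+\ell_k^{2\alpha}).$$
These bounds are summable and do not depend on $n$. So there is $m$ such that $P(\Omega_m)\geq1/2$ for all $n>m$. On $\Omega_m$ we have $|D_{s_m}|\geq2\ell_m\eta_m$. This contradicts \eqref{conv}, and there is no strong solution.

Finally, suppose that the equation with volatility $V_{t\wedge\zeta}$ had a strong solution. The field $b$ is Lipschitz in $x$ on every time interval away from zero, and $\zeta>0$. We could therefore continue this solution from time $\zeta$, uniquely and path by path, with the volatility $V$. The result would be a strong solution for $V$, which is impossible. This proves Theorem 3.3.
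\vsp
\NI{\bf Proof of Proposition 3.5:} Write $\varphi=\varphi_\epsilon$. For small $\epsilon$,
$$\widehat S_t-S(X_t)=\int G(y)[S(X_{t+\varphi y})-S(X_t)]\,dy+\frac\epsilon\varphi\int_0^TG\Big(\frac{\tau-t}\varphi\Big)\sigma_1\sigma_2\,dW_\tau .$$
On the support of $G$, we have $E|X_{t+\varphi y}-X_t|^2\leq C(\varphi^2+\epsilon^2\varphi)\leq C\varphi^2$. So the two terms have second moments at most $C\varphi^{2\alpha}$ and $C\epsilon^2/\varphi$. Both are of order $\epsilon^{4\alpha/(2\alpha+1)}$.

For the last assertion, let $\bar S$ be $S$ mollified at scale $\epsilon^2$. Then $1/L\leq\bar S\leq L$, $|\bar S-S|\leq C\epsilon^{2\alpha}$ and $\epsilon^2|\bar S'|\leq C\epsilon^{2\alpha}$. Put $\Psi(x)=\int_{x_0}^xdy/\bar S(y)$. It\^o's formula gives
$$\Psi(X_t)=t+O(\epsilon^{2\alpha})+\epsilon\int_0^t\frac{\sigma_1\sigma_2}{\bar S(X_s)}\,dW_s,\qquad\Psi(x_t)=t+O(\epsilon^{2\alpha}).$$
Since $\Psi'\geq1/L$ and $\alpha\geq1/2$, we get $E|X_t-x_t|^2\leq C\epsilon^2$. Hence $E|S(X_t)-S(x_t)|^2\leq C\epsilon^{2\alpha}\leq C\epsilon^{4\alpha/(2\alpha+1)}$.
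\vsp
\NI{\bf References}
\begin{description}
\item Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011) {\it Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, Heidelberg.
\item Barlow, M.T. (1982) One dimensional stochastic differential equations with no strong solution, {\it J. London Math. Soc.}, {\bf 26}, 335-347.
\item B\"uttiker, M. (1987) Transport as a consequence of state-dependent diffusion, {\it Z. Phys. B}, {\bf 68}, 161-167.
\item Duboscq, R. and R\'eveillac, A. (2016) Stochastic regularization effects of semi-martingales on random functions, {\it J. Math. Pures Appl.}, {\bf 106}, 1141-1173.
\item Fang, S. and Zhang, T. (2005) A study of a class of stochastic differential equations with non-Lipschitzian coefficients, {\it Probab. Theory Related Fields}, {\bf 132}, 356-390.
\item Flandoli, F., Gubinelli, M. and Priola, E. (2010) Well-posedness of the transport equation by stochastic perturbation, {\it Invent. Math.}, {\bf 180}, 1-53.
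\item Fournier, N. and Printems, J. (2010) Absolute continuity for some one-dimensional processes, {\it Bernoulli}, {\bf 16}, 343-360.
\item Gubinelli, M., Imkeller, P. and Perkowski, N. (2015) Paracontrolled distributions and singular PDEs, {\it Forum Math. Pi}, {\bf 3}, e6.
\item Hess-Childs, E. and Rowan, K. (2026) Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K. and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Modern Stochastics: Theory and Applications}, {\bf 3}, 269-285.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Le Gall, J.-F. (1983) Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles, {\it Lecture Notes in Math.}, {\bf 986}, 15-31.
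\item L\'epingle, D. (1976) La variation d'ordre $p$ des semi-martingales, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 36}, 295-316.
\item Menoukeu-Pamen, O. and Tangpi, L. (2019) Strong solutions of some one-dimensional SDEs with random and unbounded drifts, {\it SIAM J. Math. Anal.}, {\bf 51}; arXiv:1810.01314.
\item Pierrehumbert, R.T. (1994) Tracer microstructure in the large-eddy dominated regime, {\it Chaos, Solitons and Fractals}, {\bf 4}, 1091-1110.
\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv preprint, November 2024.
\item Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion}, Third edition, Springer, Berlin.
\item Stroock, D.W. and Varadhan, S.R.S. (1979) {\it Multidimensional Diffusion Processes}, Springer, Berlin.
\item Tsirelson, B.S. (1975) An example of a stochastic differential equation having no strong solution, {\it Theory Probab. Appl.}, {\bf 20}, 416-418.
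\item Veretennikov, A.Yu. (1980) On strong solutions and explicit formulas for solutions of stochastic integral equations, {\it Mat. Sb.}, {\bf 111}, 434-452.
\item Zhao, G. (2022) SDEs with random and irregular coefficients, {\it Rev. Mat. Iberoam.}, {\bf 38}; arXiv:2003.04436.
\item Zvonkin, A.K. (1974) A transformation of the phase space of a diffusion process that removes the drift, {\it Mat. Sb.}, {\bf 93}, 129-149.
\end{description}
\end{document}
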